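# Lifetime Certificates for Class Registration and the Price of Unknown Future Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen classifier can certify each new class against old-to-new errors. These errors accumulate, however, and risk spent on one class is unavailable to the next. We study how much new-class utility survives one contract over the whole trajectory. Each of $T$ classes arrives with independent examples and at most $m$ candidate heads, such as the thresholds of a conflict scorer, and every decision is final. We give a randomized rule that, with high probability, keeps the class-averaged old-to-new rate below $\epsilon$. Its average utility is within $\gamma$ of every clairvoyant choice of candidate heads whose rate is at most $\epsilon/R$, where $R=(\tfrac12+o(1))\ln^2(1/\gamma)$ as $\gamma\to0$. At fixed confidence the rule needs $O(\epsilon^{-1}\gamma^{-2}\ln(2m)\ln^3(2/\gamma))$ examples per class, independently of $T$. It remains valid when new classes are chosen in response to earlier decisions. For $\epsilon\le\gamma/4$ and long horizons, the factor $R$ is optimal, including the constant $\tfrac12$, among all rules with any finite number of examples. When errors carry a fixed price instead, we determine the exact frontier of multiplicative guarantees.

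## 1 Introduction

A class added to a frozen classifier can take queries from every class already present. CAPE (Anonymous) controls this interference for one registration, by thresholding a conflict score on old-class calibration anchors. That work leaves trajectory-level certification open. We ask what one certificate for the entire life of the system costs in new-class utility.

Validity alone is easy, because a system that refuses every class makes no old-to-new errors. Spending a fixed risk budget well is hard for three reasons. Later classes may use the budget better than the current one. Costs overlap: an old query can be lost only once, so a region that is too expensive for one class may be worth giving up to many. Finally, the anchors are reused, and later classes may depend on decisions made with them.

Our benchmark is a clairvoyant plan that knows all distributions and all future classes. We measure the factor $R$ by which the plan's budget must be cut before an online rule can match its utility. Dividing the budget evenly among per-registration certificates requires $R$ to grow linearly in the number of classes (§5). Our rule, *Anchor Retirement* (AR), removes this dependence. It lets the candidate heads vote, and it uses each anchor for at most one update.

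**Contributions.** **(1)** For finite lists of candidate heads, AR certifies the whole trajectory and loses at most $\gamma$ in average utility, with $R=(\frac12+o(1))\ln^2(1/\gamma)$. The number of examples per class does not depend on the horizon. A version with no horizon loses only constant factors (§4).

**(2)** For $\epsilon\le\gamma/4$ and long horizons, no rule improves the leading term of $R$. For $\epsilon,\gamma\le1/16$, order $1/\epsilon$ examples per class are necessary whatever $R$ is (§5).

**(3)** For priced errors, we find the exact trade-off between the multiplicative losses in plasticity and in stability (§6).

## 2 Related Work

**Certification across updates.** Usama & Qadir (2026) bound lifetime drift by summing per-update certificates. When updates depend on a shared audit set, they require fresh data or an error level that shrinks exponentially with time. Their bound does not compare utility with a benchmark. Sharma & Tapadiya (2026) keep old conformal decisions fixed as labels are added, using set-valued predictions in which classes need not compete. Kim et al. (2023) derive class-incremental learnability from out-of-distribution detection, assuming zero optimal risk, with an error bound multiplied by the number of tasks. We know of no earlier result that combines a lifetime certificate with a utility guarantee against a clairvoyant benchmark.

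**Online algorithms.** With known masses and a fixed price, our problem contains ski rental (Karlin et al., 1994) and online bipartite vertex cover (Wang & Wong, 2013). From the latter we take rounding by a shared random threshold. The curve in Theorem 5 is the one found for ski rental with advice (Purohit et al., 2018; Wei & Zhang, 2020). What we add there is that it is attained from reused samples for arbitrary lists, and that heads outside the lists cannot beat it. Prices that rise with spending are standard for online knapsack (Zhou et al., 2008). A product of two logarithms also arises in the pick-a-winner problems of Awerbuch et al. (1996), whose hard instances are related to ours. We determine the sharp constant under a hard budget, and attain it when all masses are unknown.

**Statistical tools.** The vote is a weighted majority (Littlestone & Warmuth, 1994). The observation that unexamined anchors remain fresh goes back to statistically equivalent blocks (Tukey, 1947; Fraser, 1951) and Poisson stopping sets (Zuyev, 1999).

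## 3 Problem Setting

Classes $t=1,2,\dots$ arrive in order, and class $t$ has an unknown input distribution $P_t$. On its arrival, a rule receives a nonempty list $H_t$ of at most $m$ *candidate heads* $h:\mathcal X\to\{0,1\}$. It then receives independent examples from $P_t$.

In CAPE, the candidates retain a new-class win when its conflict score exceeds a threshold. Scores stored in $d$ bits give $m\le2^d+1$, whatever the feature dimension or the scorer.

The rule freezes a head $c_t(x,\theta)\in\{0,1\}$, which need not belong to $H_t$. The *seed* $\theta$ is drawn independently for each query and is shared by all heads. The prediction is the latest class whose head equals 1. The classes of a frozen incumbent can be included with the list $\{0\}$, and unclaimed queries then keep the incumbent's prediction.

**Utility and risk.** Define
$$U_t=\sum_{s\le t}\Pr_{x\sim P_s,\theta}[c_s(x,\theta)=1],\qquad V_t=\sum_{j<t}\Pr_{x\sim P_j,\theta}[c_s(x,\theta)=1\text{ for some }j<s\le t].$$
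Thus $U_t/t$ is the mean utility at registration, and $M_t=t-U_t$ counts misses. The ratio $V_t/t$ is the class-averaged rate at which old queries are ever reassigned. These are population quantities.

**Benchmark.** A *plan* $\mathbf h=(h_s)$ picks one head from each list, in hindsight. We define $U_t(\mathbf h)$, $M_t(\mathbf h)$ and $V_t(\mathbf h)$ by the same formulas.

**Adaptivity.** In the upper bounds, $P_t$ and $H_t$ may depend on earlier distributions, lists and frozen heads, and on independent randomness. They may not otherwise depend on stored examples. The lower bounds use instances fixed in advance, on a countably infinite input space.

## 4 Certified Lifetime Registration

AR has an integer parameter $K\ge1$ and real parameters $\ell>0$, $\eta\in(0,\frac12]$ and $\sigma\in(0,1]$. Put $p_0=e^{-\ell}$ and $\kappa=K/\ell$. The rule maintains a *ledger* $D$, initially zero, a *floor* $p\in[p_0,1]$ and a *weight* $w\in(0,1]$. The floor and weight are functions of the past, specified below. The floor never decreases during a registration.

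**Algorithm 1: AR registration of class $t$**

1. Split $2K$ examples into *probes* $X_1,\dots,X_K$ and $K$ calibration examples.
2. Let $q$ be uniform on $H_t$. Write $\psi(x)=\sum_hq(h)h(x)$ for the current vote.
3. For $i=1,\dots,K$:
   - **Search.** Among live anchors $(j,x,\theta)$ with $p<\theta\le\psi(x)$, find the one with the smallest $\theta$. If there is one, retire it and set $q(h)\propto q(h)e^{-\eta wh(x)}$. Then add $\theta$ to $D$, update $p$ and $w$, and search again.
   - **Probe.** Once a search fails, record $\psi_{t,i}=\psi$. Set $q(h)\propto q(h)e^{-\eta\sigma(1-h(X_i))}$.
4. Let $p_t$ be the current floor. Freeze $c_t(x,\theta)=\mathbf 1\{p_t<\theta\le\max_i\psi_{t,i}(x)\}$.
5. Draw a Poisson$(K)$ count conditioned to be at most $K$. Store that many calibration examples as live anchors $(t,x,\theta)$, with independent *levels* $\theta$ of density $1/(\ell\theta)$ on $[p_0,1]$.

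A registration takes time polynomial in $m$, $K$ and $t$. For threshold lists the vote is monotone in the score, so the output is a seed-dependent threshold.

**Spending the budget.** For $\epsilon,\gamma\in(0,1)$, define $\ell>2$, $R$ and $v$ by
$$(\ell+2)e^{-\ell}=\gamma/2,\qquad R=\tfrac12(\ell+2)^2,\qquad v=\epsilon/R.\tag{1}$$
Use seeds uniform on $[0,1]$, and set $\eta=\gamma/32$, $\sigma=v/\ell$ and $w=p$. Given a horizon $T$, let the floor solve
$$Z(p)=\min\Big\{\frac{D}{\kappa vT},\,Z(1)\Big\},\qquad Z(p)=\int_{p_0}^p\frac{1+\ln(1/u)}{u}\,du.\tag{2}$$
As the ledger grows, anchors weigh more and low seeds are closed. At $p=1$ no further query is captured.

**Theorem 1 (Lifetime guarantee).** *Let $\epsilon,\gamma,\delta\in(0,1)$, and suppose*
$$K\ge\frac{512\,\ell R}{\epsilon\gamma^2}\Big(\ln(2m^2)+\frac{\ln(2/\delta)}T\Big).$$
*With probability at least $1-\delta$, for all $t\le T$, AR satisfies $V_t\le\epsilon T$ and*
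$$U_t\ge U_t(\mathbf h)-\gamma T\quad\text{for every plan with }V_t(\mathbf h)\le\epsilon T/R.$$

Write $L=\ln(1/\gamma)$. As $\gamma\to0$, we have $\ell=L+\ln L+O(1)$, so
$$R=\tfrac12L^2+O(L\ln L).$$
Equivalently, the utility loss is $\gamma=2\sqrt{2R}\,e^{2-\sqrt{2R}}$.

The theorem also controls final accuracy. A correct new-class prediction can be undone only by a violation, so at time $T$ the class-averaged accuracy of AR is at most $\gamma+\epsilon$ below that of every such plan.

**Corollary 2 (No horizon).** *Suppose $K\ge2048\,\ell R\,\epsilon^{-1}\gamma^{-2}\ln(4m^2/\delta)$. A version of AR that restarts its ledger at powers of two satisfies the following with probability at least $1-\delta$. For all $t\ge1$, we have $V_t\le\epsilon t$, and $U_t\ge U_t(\mathbf h)-4\gamma t$ for every plan with $V_s(\mathbf h)\le\epsilon s/(4R)$ at all $s\le t$.*

Appendix A first proves an inequality for arbitrary floors and weights, and then applies it to Eq. (2).

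## 5 How Much Must a Lifetime Certificate Cost?

Call a rule *$(\epsilon,\gamma,R)$-competitive at horizon $T$* if, on every fixed instance with lists of size at most two,
$$\mathbb EV_T\le\epsilon T,\qquad \mathbb EU_T\ge U_T(\mathbf h)-\gamma T\quad\text{whenever }V_T(\mathbf h)\le\epsilon T/R.$$
Theorem 1, applied with parameters $(1-\gamma)\epsilon$ and $\gamma/2$ and with $\delta=\epsilon\gamma/2$, gives such a rule with $R=\frac12L^2+O(L\ln L)$.

**Theorem 3 (Matching lower bound).** *There are absolute constants $C,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\epsilon\le\gamma/4$ and $1\le R\le\frac12L^2-CL\ln L$. For all sufficiently large $T$, no rule with a fixed finite number of examples per class is $(\epsilon,\gamma,R)$-competitive.*

The two logarithms have different causes. Suppose the plan can currently gain average utility $u$. The region it uses can be hidden among about $1/u$ similar regions, which makes online spending less efficient by a factor $\ln(1/u)$. The rule also does not know how large $u$ will become, so it must keep up at every scale. The total is $\int_\gamma^1\ln(1/u)\,du/u=\frac12L^2$.

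**Proposition 4 (Examples per class).** *Let $\epsilon,\gamma\le1/16$ and let $T$ be even. For any $R$, an $(\epsilon,\gamma,R)$-competitive rule needs at least $1/(128\epsilon)$ examples per class.*

**Per-registration certificates.** A union bound gives $V_T\le\epsilon T$ if each head captures total old mass at most $\epsilon$. For $\epsilon\le\frac12$, a rule restricted in this way can lose about half of the utility against a plan with $V_T(\mathbf h)=2\epsilon$, that is, at $R=T/2$ (Appendix B.1).

## 6 The Stability–Plasticity Frontier

We now charge a price $\lambda>0$ per violation in place of a hard contract. Write $A_t=t\ln(2m^2)+\ln(2/\delta)$.

**Theorem 5 (Exact frontier).**

*(i) Let $a>1$, $b=a\ln\frac a{a-1}$, $0<\eta\le\frac14$ and $K\ge1$. With a constant floor and weight, AR satisfies, with probability at least $1-\delta$, for all $t$ and all plans,*
$$M_t+\lambda V_t\le(1+5\eta)\big(aM_t(\mathbf h)+b\lambda V_t(\mathbf h)\big)+\frac{4\max(a,b\lambda)A_t}{\eta K}.$$

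*(ii) Let $a,b>0$ satisfy $a(1-e^{-b/a})<1$. There is $c=c(a,b,\lambda)>0$ such that, for all large $T$, every rule with a fixed finite number of examples per class has an instance with $m=2$ on which*
$$\mathbb E[M_T+\lambda V_T]\ge\min_{\mathbf h}\big(aM_T(\mathbf h)+b\lambda V_T(\mathbf h)\big)+cT.$$

The pairs in (i) are exactly the solutions of $a(1-e^{-b/a})=1$. Setting $a=b$ shows that the optimal competitive ratio is $e/(e-1)$, up to a per-class term that vanishes as $K$ grows.

## 7 Limitations

The contract averages over classes and does not protect each class separately. The guarantees require random seeds, and the benchmark is restricted to the supplied lists. Theorem 3 assumes $\epsilon\le\gamma/4$; a smaller $R$ may suffice when $\epsilon$ is much larger than $\gamma$.

The sample bound has the right dependence on $\epsilon$, but we have not matched its dependence on $\gamma$ or $m$. Its constants are far from the five-shot regime. The factor $R$ is also large at moderate tolerances, about 24 at $\gamma=0.1$. We report no experiments.

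## 8 Conclusion

One certificate can cover an unbounded, adaptively chosen sequence of registrations with a fixed number of anchors per class. Under a strict contract and a long horizon, the cost of not knowing future classes is a budget factor of $(\frac12+o(1))\ln^2(1/\gamma)$. More calibration data cannot reduce this leading term.

## A Certificate and Utility Guarantee

### A.1 Explored sets

Let $\Lambda$ be the measure on triples $z=(j,x,\theta)$ that equals $P_j(dx)\,d\theta/\theta$ on class $j$, for $\theta\in[p_0,1]$. The *range* of a search in registration $t$ is
$$\{(j,x,\theta):j<t,\ p<\theta\le\psi(x)\},$$
with previously explored points removed. A successful search *explores* its range up to and including the level of the anchor found. A failed search explores its whole range.

Let $E_t$ be the set explored during registration $t$, and let $w(z)$ be the weight in force when $z$ was explored. The sets $E_t$ are disjoint. Almost surely, the retired anchors are exactly the anchors in these sets. Put
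$$\bar M_t=\frac1K\sum_{i=1}^K\mathbb E_{x\sim P_t}[1-\psi_{t,i}(x)],\qquad I_t=\int_{E_1\cup\dots\cup E_t}\theta\,d\Lambda.$$
We use two deterministic facts.

**(F1)** If $j<s$ and $c_s(x,\theta)=1$, then $(j,x,\theta)$ is explored by the end of registration $s$. Indeed, each $\psi_{s,i}$ is recorded after a failed search with floor at most $p_s$. Since $\theta\,d\Lambda=P_j(dx)\,d\theta$, it follows that $V_t\le I_t$ for seeds uniform on $[0,1]$.

**(F2)** If $w(z)\le\bar w(\theta)$ at all points explored up to time $t$, then every plan satisfies
$$\sum_{s\le t}\int_{E_s}w(z)h_s(x)\,d\Lambda\le V_t(\mathbf h)\int_{p_0}^1\bar w(\theta)\frac{d\theta}\theta.$$
Each triple belongs to at most one $E_s$. It contributes only if $h_s(x)=1$ for some $j<s\le t$.

### A.2 Validity under reuse

Sums marked "ret" range over the anchors retired up to time $t$, each with the weight used in its update.

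**Proposition A.1.** *With probability at least $1-\delta$, for all $t$ and all plans,*
$$(1-\eta)\Big[\sum_{s\le t}\bar M_s+\frac1{\sigma K}\sum_{\rm ret}w\theta\Big]\le(1+\eta)\Big[M_t(\mathbf h)+\frac\kappa{\sigma K}\sum_{s\le t}\int_{E_s}wh_s\,d\Lambda\Big]+\frac{A_t}{\eta\sigma K},\tag{3}$$
$$(1-\eta)\kappa I_t\le\sum_{\rm ret}\theta+\frac{A_t}\eta.\tag{4}$$

*Proof.* For $u\in[0,\eta]$ we have
$$e^u-1\le(1+\eta)u,\qquad1-e^{-u}\ge(1-\eta/2)u.\tag{5}$$

*Step 1: the weights.* Fix registration $s$. Write $\sum^s$ for a sum over the anchors retired during it, and put
$$C_s(h)=\sum\nolimits^swh(x)+\sigma\sum_i(1-h(X_i)),\qquad B_s=\sigma\sum_i(1-\psi_{s,i}(X_i)).$$
At a retirement, $\psi(x)\ge\theta$. The normalizing constant of the update is therefore
$$1-(1-e^{-\eta w})\psi(x)\le\exp\{-(1-\eta/2)\eta w\theta\}.$$
At a probe it is at most $\exp\{-(1-\eta/2)\eta\sigma(1-\psi_{s,i}(X_i))\}$. The product of all these constants is the average of $e^{-\eta C_s(h)}$ over $H_s$. Hence every $h\in H_s$ satisfies
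$$(1-\eta/2)\Big[\sum\nolimits^sw\theta+B_s\Big]\le C_s(h)+\frac{\ln m}\eta.\tag{6}$$

*Step 2: one search.* Work first under an ideal law $\mathbb P$, in which anchor counts are Poisson$(K)$ without truncation. The *history* consists of the distributions and lists revealed so far, the probes already used, and the explored sets with their anchors.

Given the history, the live anchors form a Poisson process of intensity $\kappa\Lambda$ on the unexplored points of the stored classes. This holds for a class when it is stored, and each search preserves it. A failed search reveals only that its range contains no anchor. A successful search reveals one anchor and the absence of anchors below it in the range. The remaining process is then Poisson by the Mecke equation (Last & Penrose, 2017, Theorem 4.1).

Let $g$ be a bounded function determined by the history, and let $E$ be the set explored by the next search. We claim
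$$\mathbb E\Big[\exp\Big\{\sum_{\text{anchors }z\in E}g(z)-\kappa\int_E(e^g-1)\,d\Lambda\Big\}\Bigm|\text{history}\Big]=1.\tag{7}$$
Let $\alpha(u)$ and $\beta(u)$ be the integrals of $\kappa$ and $\kappa e^g$, with respect to $\Lambda$, over the part of the range with level at most $u$. Both are continuous. The anchor found has density $\kappa e^{-\alpha(\theta)}$ with respect to $\Lambda$ on the range, and the search fails with probability $e^{-\alpha(1)}$. So the expectation equals $\int_0^1e^{-\beta(u)}d\beta(u)+e^{-\beta(1)}=1$.

*Step 3: two supermartingales.* For $h\in H_s$, define
$$Y_s(h)=C_s(h)-(1-\eta/2)B_s-(1+\eta)\Big[\kappa\int_{E_s}wh\,d\Lambda+\sigma KP_s(h=0)\Big]+(1-\eta)\sigma K\bar M_s.$$
The quantity $e^{\eta Y_s(h)}$ is a product with one factor for each search and one for each probe. By (5), and (7) with $g=\eta wh$, each search factor has conditional mean at most 1.

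For probe $i$, put $u=\eta\sigma(1-h(X_i))$ and $u'=(1-\eta/2)\eta\sigma(1-\psi_{s,i}(X_i))$. Then
$$e^{u-u'}-1\le(e^u-1)-(1-e^{-u'})\le(1+\eta)u-(1-\eta/2)u'.$$
The probe is independent of the history, and $(1-\eta/2)^2\ge1-\eta$. So each probe factor also has conditional mean at most 1.

There are almost surely finitely many factors. By Fatou's lemma,
$$S_s=\frac1{|H_s|}\sum_{h\in H_s}e^{\eta Y_s(h)}$$
has mean at most 1 given the history at the start of registration $s$. Thus $\prod_{s\le t}S_s$ is a nonnegative supermartingale. By (7) with $g=-\eta\theta$, so is
$$S'_t=\exp\Big\{\eta\Big[(1-\eta)\kappa I_t-\sum_{\rm ret}\theta\Big]\Big\}.$$

*Step 4: truncation.* The actual law $\mathbb Q$ conditions each anchor count to be at most $K$. A Poisson variable with integer mean $K$ is at most $K$ with probability greater than $\frac12$ (Teicher, 1955). Hence $d\mathbb Q/d\mathbb P\le2^t$ on events involving only the first $t$ classes.

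Let $G_t$ be either supermartingale, and let $\tau$ be the first $t$ with $G_t\ge2^{t+1}/\delta$. Optional stopping gives
$$\mathbb Q(\tau<\infty)\le\sum_t2^t\,\mathbb P(\tau=t)\le\frac\delta2\,\mathbb E_{\mathbb P}[G_\tau;\tau<\infty]\le\frac\delta2.$$
With probability at least $1-\delta$, both $\sum_{s\le t}\ln S_s$ and $\ln S'_t$ are therefore at most $t\ln2+\ln(2/\delta)$ for all $t$. The second bound gives (4).

For (3), note that $\eta Y_s(h_s)\le\ln m+\ln S_s$. Substituting this into (6) yields
$$(1-\eta)\Big[\sum\nolimits^sw\theta+\sigma K\bar M_s\Big]\le(1+\eta)\Big[\kappa\int_{E_s}wh_s\,d\Lambda+\sigma KP_s(h_s=0)\Big]+\frac{2\ln m+\ln S_s}\eta.$$
Sum over $s\le t$ and divide by $\sigma K$. □

### A.3 Proof of Theorem 1

Work on the event of Proposition A.1, and fix $t\le T$. Put $\Delta=1/(\kappa vT)$. We have $\sigma K=v\kappa$, and the assumption on $K$ gives
$$\frac{A_T}{\eta v\kappa}\le\frac{\gamma T}{16},\qquad\Delta\le\frac\gamma8.\tag{8}$$

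*Certificate.* Each retirement raises the normalized ledger $y=D/(\kappa vT)$ by at most $\Delta$. None occurs once $y\ge Z(1)=\ell+\ell^2/2$. By (F1), (4) and (8),
$$V_t\le\frac{vT}{1-\eta}\Big(Z(1)+\Delta+\frac\gamma{16}\Big)\le\frac{vT\,(Z(1)+1)}{1-\eta}.$$
Now $R=Z(1)+\ell+2$ and $\eta R=(\ell+2)^3e^{-\ell}/32<1$. Hence $Z(1)+1\le(1-\eta)R$, and $V_t\le vTR=\epsilon T$.

*Utility.* Let $y$ and $p=p_t$ be the normalized ledger and the floor at time $t$. Define $F(u)=u(2+\ln(1/u))$, so that $F'(u)=uZ'(u)$ and $F(p_0)=\gamma/2$. We bound three quantities.

First, registration $s$ misses with probability at most $\bar M_s+p_s$, and $p_s\le p$. Thus
$$M_t\le\sum_{s\le t}\bar M_s+Tp.\tag{9}$$

Second, let $\pi$ be the inverse of $Z$, extended by $p_0$ on the left and by 1 on the right. Let $0=y_0<y_1<\dots$ be the successive values of the normalized ledger. Since $\pi$ is nondecreasing and at most 1,
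$$\frac1{\sigma K}\sum_{\rm ret}w\theta=T\sum_k\pi(y_{k-1})(y_k-y_{k-1})\ge T\Big(\int_0^y\pi-\Delta\Big)\ge T\Big(F(p)-\frac\gamma2-\Delta\Big).\tag{10}$$
The last step substitutes $Z(u)$ for the variable of integration.

Third, the weight equals the floor, and a point is explored only while the floor is below its level. So (F2) applies with $\bar w(\theta)=\min(\theta,p)$. For a plan with $V_t(\mathbf h)\le vT$,
$$\frac\kappa{\sigma K}\sum_{s\le t}\int_{E_s}wh_s\,d\Lambda\le T\int_0^1\min(\theta,p)\frac{d\theta}\theta=T(F(p)-p)=:Q,\tag{11}$$
and $Q\le T$.

Insert (9)–(11) into (3), and use $(1+\eta)/(1-\eta)\le1+4\eta$. This gives
$$M_t+Q-\frac{\gamma T}2-T\Delta\le(1+4\eta)\big(M_t(\mathbf h)+Q\big)+\frac{2A_t}{\eta v\kappa}.$$
The two leading terms in $Q$ cancel. Since $M_t(\mathbf h)+Q\le2T$, we conclude from (8) that
$$M_t-M_t(\mathbf h)\le\gamma T\big(\tfrac12+\tfrac18+\tfrac14+\tfrac18\big)=\gamma T.\qquad\square$$

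### A.4 Proof of Corollary 2

Take $v=\epsilon/(4R)$. In the window $2^{k-1}<t\le2^k$, for $k\ge0$, use Eq. (2) with horizon $T_k=2^k$ and a ledger restarted at zero. Retired anchors stay retired.

Proposition A.1 allows these restarts. The ledger bound and (9)–(11) hold separately in each window, with $T=T_k$. For (11), apply (F2) to the registrations of that window and use $V_{\min(t,T_k)}(\mathbf h)\le vT_k$.

Let $T'$ be the sum of $T_k$ over the windows begun by time $t$, so that $t\le T'<4t$. Since $A_t\le tA_1$, the assumption on $K$ gives $A_t/(\eta v\kappa)\le\gamma T'/16$. It also gives $\Delta\le\gamma/8$ in each window. Summing the window bounds in (3) and (4), the computation of A.3 yields $V_t\le vRT'\le\epsilon t$ and $M_t-M_t(\mathbf h)\le\gamma T'\le4\gamma t$. □

### A.5 Proof of Theorem 5(i)

Set $\ell=b/a$, so that $p_0=1-1/a$. Keep $p=p_0$, and take $\sigma=1/\max(1,\lambda\ell)$ and $w=\lambda\ell\sigma$. Draw seeds uniformly from $[p_0,1]$.

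The seed density is $a$, so $M_t\le a\sum_{s\le t}\bar M_s$ and, by (F1), $V_t\le aI_t$. We also have $\kappa w/(\sigma K)=\lambda$. Combining (3), (4) and (F2) with $\bar w=w$ gives
$$(1-\eta)^2\Big[\sum_{s\le t}\bar M_s+\lambda I_t\Big]\le(1+\eta)\big[M_t(\mathbf h)+\lambda\ell V_t(\mathbf h)\big]+\frac{2\max(1,\lambda\ell)A_t}{\eta K}.$$
Multiply by $a/(1-\eta)^2$. For $\eta\le\frac14$, we have $(1+\eta)/(1-\eta)^2\le1+5\eta$ and $2/(1-\eta)^2\le4$. □

## B Lower Bounds

We average over random instances drawn in advance. Throughout, $k$ is the number of examples per class, and the rule may use arbitrary heads and seeds.

### B.1 Stars

Every class has a *private point*, used by no other class. A *padding* class is concentrated on its private point, and its list contains only the indicator of that point.

A *star* has integer parameters $n,N\ge1$ and masses $\mu,\omega\in[0,1]$. It occupies $N+1$ consecutive classes and uses its own set of $(N+1)r$ points. These are partitioned uniformly at random into blocks $B_0,\dots,B_N$ of size $r$. Independently, the star has a lifetime $W\in\{1,\dots,N\}$ with $\Pr(W\ge s)=(1-1/n)^{s-1}$. Its classes are as follows.

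- The first class is the *center*. It has mass $\mu$ uniform on $B_0$ and the rest on its private point. Its only candidate head covers that point and all the blocks.
- For $1\le s\le W$, slot $s$ is a *request*. It has mass $\omega$ uniform on $B_s$ and the rest on its private point. Its *narrow* head covers only that point. Its *wide* head also covers $B_0\cup B_s\cup\dots\cup B_N$. These heads are the thresholds of a three-valued scorer.
- Slots after $W$ are padding.

Call the utility obtained on the blocks $B_1,\dots,B_W$ the *contested gain*. A plan that uses the wide heads throughout a star has contested gain $\omega W$ and violation mass $\mu$. With the narrow heads, both are zero. Either way the plan collects all other utility. Its advantage in utility over a rule is therefore at least its advantage in contested gain.

Let $x_s$ be uniform on $B_s$. Write $c_s$ for the rule's head in slot $s$, evaluated with one common seed. Put
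$$G=\sum_{s=1}^N\Pr[W\ge s,\ c_s(x_s)=1],\qquad Y=\Pr[c_s(x_0)=1\text{ for some }1\le s\le W].$$
The rule's expected contested gain is $\omega G$. Its expected violation mass on the center is at least $\mu Y$.

**Lemma B.1.** *If the rest of the instance is independent of the star and uses other points, then $G\le nY+2kN/r$.*

*Proof.* Fix $s$ and condition on $W\ge s$. With probability at least $1-2k/r$, neither $x_0$ nor $x_s$ is among the examples. On this event, exchange the two points between their blocks, and exchange their roles as test points. This map preserves probability. It changes no example. It changes no list up to slot $s$, because every wide head so far contains both blocks. Hence
$$\Pr[W\ge s,\ c_s(x_s)=1]\le\Pr[W\ge s,\ c_s(x_0)=1]+2k/r.\tag{12}$$

Let $\tau$ be the first slot $s\le W$ with $c_s(x_0)=1$. Given $W\ge s$, the event $\tau=s$ is independent of the remaining lifetime. Also $\mathbb E[W-s+1\mid W\ge s]\le n$. Therefore
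$$\sum_s\Pr[W\ge s,\ c_s(x_0)=1]\le\mathbb E[W-\tau+1;\ \tau\le W]\le nY.$$
Summing (12) over $s$ completes the proof. □

Inequality (12) holds for any law of $W$. Take $W=N=T-1$, $\omega=1$ and $\mu=2\epsilon$. A rule whose heads each capture old mass at most $\epsilon$ then has expected utility at most $\frac12+2k/r$ on each request. The wide plan has full utility and $V_T(\mathbf h)=2\epsilon$. Letting $r$ grow proves the last claim of §5.

### B.2 Proof of Theorem 3

A competitive rule remains competitive when $R$ increases. We may therefore assume $R=\frac12L^2-CL\ln L$, and take $\gamma_0$ small enough that $R\ge L^2/4$. Then $v=\epsilon/R\le\gamma/L^2$.

*Stages.* Put $n=\lceil L\rceil$ and $u_j=2\gamma e^{j/L}$. Let $J$ be the largest integer with $u_J\le L^{-3}$. Then $J\le L^2$ and $J=L^2-O(L\ln L)$. For $1\le j\le J$, define
$$N_j=\Big\lfloor(n-1)\ln\frac1{8L^2u_j}\Big\rfloor,\qquad\mu_j=\frac{vN_j}{u_j}.$$
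For large $L$ we have $1\le N_j\le L^2$, so $0<\mu_j\le\frac12$. The sequence $\mu_j$ is nonincreasing.

Stage $j$ consists of $\lfloor T/(L^2(N_j+1))\rfloor$ independent stars with parameters $n$, $N_j$, $\mu_j$ and $\omega=1$. Instance $j$ runs stages $1,\dots,j$, which use at most $T$ classes, and then pads to length $T$. Choose $r$ so large that the error terms of Lemma B.1 sum to at most $\gamma T/2$ over all stars.

*The plan.* A star in stage $j$ has full lifetime $N_j$ with probability at least
$$(1-1/n)^{N_j}\ge e^{-N_j/(n-1)}\ge8L^2u_j.$$
The expected number of such stars is thus at least $(4-o(1))u_jT/N_j$ as $T\to\infty$.

On instance $j$, let the plan use wide heads in $\lfloor u_jT/N_j\rfloor$ of these stars, or in all of them if there are fewer. It uses narrow heads elsewhere. Its violation mass is always at most $u_jT\mu_j/N_j=vT$. By the law of large numbers, its expected contested gain is at least $(u_j-\gamma/2)T$ for large $T$.

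*The rule.* Let $g_i$ be $n/T$ times the sum of $Y$ over the stars of stage $i$. The rule acts online, so $g_i$ is the same in every instance $j\ge i$.

A competitive rule must have expected contested gain at least $(u_j-3\gamma/2)T$ on instance $j$. By Lemma B.1,
$$\sum_{i\le j}g_i\ge u_j-2\gamma=u_j-u_0\qquad(1\le j\le J).$$
The contract on instance $J$ gives $\epsilon\ge\sum_i\mu_ig_i/n$. Since $\mu_i$ is nonincreasing, summation by parts yields
$$\epsilon\ge\frac1n\sum_{i=1}^J\mu_i(u_i-u_{i-1})=v\,(1-e^{-1/L})\sum_{i=1}^J\frac{N_i}n.$$
Uniformly in $i$, we have $N_i/n\ge L-i/L-O(\ln L)$. The last sum is therefore at least $\frac12L^3-O(L^2\ln L)$. Since $1-e^{-1/L}\ge L^{-1}-L^{-2}$,
$$R=\epsilon/v\ge\tfrac12L^2-O(L\ln L).$$
The implied constant is absolute, so this is a contradiction when $C$ is large enough. □

### B.3 Proof of Proposition 4

Use $T/2$ stars with $n=N=1$ and $\omega=1$. In each star, an independent fair coin sets $\mu=0$ or $\mu=16\epsilon$. The plan that uses the wide head exactly when $\mu=0$ has no violations and expected contested gain $T/4$.

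Let $y_0$ and $y_1$ be the rule's expected utility on a request, averaged over stars, conditional on each value of that star's coin. Competitiveness gives $y_0+y_1\ge1-4\gamma\ge\frac34$.

The two cases can be coupled to look identical unless an example of the center falls in $B_0$. Hence $|y_0-y_1|\le16\epsilon k$. If $k<1/(128\epsilon)$, then $y_1>5/16$. By Lemma B.1,
$$\mathbb EV_T\ge\frac T4\cdot16\epsilon\,(y_1-2k/r),$$
which exceeds $\epsilon T$ for large $r$. □

### B.4 Proof of Theorem 5(ii)

Take $N=n^2$, $\omega=\min(1,\lambda/n)$ and $\mu=n\omega/\lambda$. By Lemma B.1, the rule's expected cost on one star is at least
$$\omega(\mathbb EW-G)+\lambda\mu Y\ge\omega\,\mathbb EW-2\omega kN/r.$$
The better of the narrow and wide plans has weighted cost $\omega\min(aW,bn)$.

As $n\to\infty$, the ratio $W/n$ converges in law to a unit exponential, and $\mathbb EW/n\to1$. Therefore
$$\mathbb E\min(aW/n,b)\to a(1-e^{-b/a})<1.$$
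Fix $n$ so that $\mathbb EW-\mathbb E\min(aW,bn)\ge2$, and choose $r\ge2kN$. The expected gap per star is then at least $\omega$.

Fill the horizon with $\lfloor T/(N+1)\rfloor$ independent stars and pad the remainder. For $T\ge N+1$, the expected total gap is at least $cT$ with $c=\omega/(2N+2)$. Some fixed instance attains this gap. □
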